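\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Optimal stochastic diagonal estimation for every eigenvalue distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the eigenvalues of a symmetric matrix govern the cost of estimating its diagonal from matrix-vector products. Let the matrix be an unknown diagonal matrix plus a matrix with Haar eigenvectors and limiting eigenvalue distribution $\mu$. In high dimension, the least mean squared error per entry that any adaptive algorithm can reach with $m$ products is $(1/\I(\mu)+o(1))/m$, where $\I(\mu)$ is given by a variational formula. One estimator, which selects its own parameters, attains this value for every $\mu$. The classical stochastic estimator is exactly optimal for the semicircle law. Its mean squared error can be reduced by the factor $6/\pi^2$ for a uniform spectrum and by the factor $1-y$ for the Marchenko--Pastur law of ratio $y$, and by no more. If $\mu$ has an atom, the Monte Carlo rate itself can be beaten. For worst-case eigenvectors, we find the query complexity of every finite spectrum up to a universal constant.
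\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be a symmetric matrix that is available only through products $v\mapsto Av$. The vector $\diag(A)$ determines the trace, and its entries are needed as electron densities, network centralities and preconditioners \cite{BKS,HLZ}. Reading them off with coordinate vectors takes $n$ products, which is too many when $n$ is large.

Bekas et al.\ \cite{BKS} proposed to use independent Rademacher vectors $\omega^{(k)}$ instead. Their estimator and its error are
\begin{equation}\label{eq:bks}
\mathrm{EST}^m(A)=\frac1m\sum_{k=1}^m\omega^{(k)}\odot A\omega^{(k)},\qquad
\E\|\mathrm{EST}^m(A)-\diag(A)\|^2=\frac{\|A_{\rm off}\|_F^2}{m},
\end{equation}
where $\odot$ is the entrywise product and $A_{\rm off}$ is the off-diagonal part of $A$. Baston and Nakatsukasa \cite{BN}, Dharangutte and Musco \cite{DM} and Hallman et al.\ \cite{HIS} proved tail bounds for this estimator. The methods Diag++ \cite{BN} and XDiag \cite{ETW} improve on it by first projecting out a dominant subspace.

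Han, Li and Zhu \cite{HLZ} observed that projection helps greatly for some eigenvalue distributions and does harm for others. On their flat spectrum, none of the methods they tested improves on plain sampling. Following Persson et al.\ \cite{PCK}, they select the projection rank and the number of samples adaptively, by minimizing a sufficient query count within one family of estimators. This leaves two questions. What is the best accuracy, over all algorithms, for a given eigenvalue distribution? Can one adaptive algorithm attain it for every distribution? The lower bounds of Amsel et al.\ \cite{Amsel} for the Euclidean norm and of Liaw et al.\ \cite{Liaw} for the maximum norm each use one specific Wishart or Gaussian ensemble. They hold up to constants and do not address a given spectrum.

\emph{Contributions.} We answer both questions, for generic and for worst-case eigenvectors.

For generic eigenvectors we take $A=D+U\Lambda U^T$. Here $D$ is an unknown diagonal matrix, $U$ is Haar distributed, and the eigenvalue distribution of $\Lambda$ tends to $\mu$. Let $\mathcal R_m(\mu)$ be the minimax mean squared error per entry with $m$ adaptive products, in the limit $n\to\infty$. Our main result (Theorems \ref{thm:lower} and \ref{thm:main}) is that, for every compactly supported $\mu$,
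\begin{equation}\label{eq:main}
\lim_{m\to\infty}m\,\mathcal R_m(\mu)=\frac1{\I(\mu)},
\end{equation}
and that one algorithm attains this limit without knowing $\mu$. The information rate $\I(\mu)$ is given by Eq.~\eqref{eq:formula}. For the estimator in Eq.~\eqref{eq:bks}, the corresponding limit is the variance $\sigma^2$ of $\mu$. The optimal error is governed instead by the height of the density. If $\mu$ has a positive density $\rho$ on an interval, and $\eta$ is the arcsine law of that interval, then
\begin{equation}\label{eq:sandwich}
2\pi^2\int\rho^2\,d\eta\ \le\ \I(\mu)\ \le\ 2\pi^2\|\rho\|_\infty^2 .
\end{equation}
Table \ref{tab} gives exact values for several classical laws.

For worst-case eigenvectors we fix any spectrum $\lambda\in\R^n$ and a tolerance $\varepsilon$ for the Euclidean error. Up to universal constants, the number of products that is necessary and sufficient is
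\[
1+\min_{c\in\R}\sum_{i=1}^n\min\{1,(\lambda_i-c)^2/\varepsilon^2\}
\]
(Theorems \ref{thm:wlower} and \ref{thm:wupper}). The algorithm does not know $\lambda$, while the lower bound holds even if $\lambda$ is known.

We build on several earlier ideas. Deferred decisions for invariant ensembles are standard in query lower bounds \cite{SER,DEM}. Chewi et al.\ \cite{Chewi} simulate $m$ adaptive queries by a block Krylov method with about $m^2$ queries; see also Musco et al.\ \cite{MMSUW}. An exact constant requires a description that loses no queries and tracks individual coordinates, which we combine with the van Trees argument \cite{GL}. The divided differences below are those in Voiculescu's definition of conjugate variables \cite{Voi}. Dudeja et al.\ \cite{DLM} prove optimality within a class of iterative methods for a different problem with rotationally invariant noise. On the algorithmic side, Adams et al.\ \cite{Adams} subtract an earlier diagonal estimate as a control variate, and \cite{MMB,WCBB} reduce variance by multiplying two filtered copies of a probe. Our estimator is a one-step correction in the sense of Le Cam.

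\emph{Organization.} Section \ref{sec:lower} defines $\I(\mu)$ and proves the lower bound. Section \ref{sec:alg} constructs the adaptive estimator. Section \ref{sec:examples} evaluates $\I(\mu)$. Section \ref{sec:worst} treats worst-case eigenvectors, and Section \ref{sec:concl} concludes.

\section{Diagonal estimation with generic eigenvectors}\label{sec:lower}

In this section we identify how much $m$ products can reveal about the diagonal.

\subsection{Preliminary Analysis}

An \emph{$m$-query algorithm} chooses $v_1,\dots,v_m$ adaptively, using a random seed, observes each $Av_j$ exactly, and outputs $\hat d\in\R^n$. Its computation is unrestricted, so we may assume that the $v_j$ are orthonormal. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm.

Let $\mu$ be a compactly supported probability measure with moments $\mu_k$ and variance $\sigma^2$. A \emph{$\mu$-sequence} is a sequence
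\[
A_n=D_n+W_n,\qquad W_n=U_n\Lambda_nU_n^T,
\]
where $D_n,\Lambda_n$ are deterministic diagonal matrices, $U_n$ is Haar orthogonal, $\sup_n\|\Lambda_n\|<\infty$, and the empirical eigenvalue distribution of $\Lambda_n$ converges weakly to $\mu$. Define
\[
\mathcal R_m(\mu)=\inf\ \sup\ \limsup_{n\to\infty}\frac1n\E\|\hat d-\diag(A_n)\|^2 .
\]
The infimum is over sequences of $m$-query algorithms, which may depend on $\mu$, and the supremum is over $\mu$-sequences. The synthetic test matrices of \cite{ETW,HLZ} are of the form $W_n$. Since $\diag(W_n)$ is asymptotically constant, the term $D_n$ is needed to make the problem nontrivial. The estimator in Eq.~\eqref{eq:bks} has limiting error $\sigma^2/m$, whatever $D_n$ is.

An example shows that this error can be improved. Let $\mu$ be uniform on $[-1,1]$. Suppose that a rough estimate has been subtracted, leaving $B=W+\Diag(\xi)$ with $\xi$ small and of mean zero. For a Gaussian vector $g$, the vector
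\[
Bg\odot\left(\tfrac53B^2g-\tfrac19g\right)
\]
costs two products. By the calculations in Section \ref{sec:error}, its mean is $\xi$ to first order and its variance per entry is $4/27$. Two ordinary samples give $1/6$. We now describe all ways of spending $t$ products in this manner.

For polynomials with values in $\R^t$, put $\ip fh=\int f^Th\,d\mu$ and
\begin{equation}\label{eq:T}
Sf(x)=\frac{f(x)-f(0)}x,\qquad
Tf(y)=\int\frac{f(x)-f(y)}{x-y}\,d\mu(x)=\sum_{k\ge0}\mu_kS^{k+1}f(y).
\end{equation}
A \emph{design of cost $t$} is a $t$-dimensional subspace $\V\subset\R^t[x]$ with $S\V\subset\V$. Since $S$ is nilpotent on $\V$, all degrees are less than $t$, and $\V$ has a basis of the form
\begin{equation}\label{eq:basis}
v_j(x)=c_j+x\sum_{i<j}N_{ij}v_i(x),\qquad c_j\in\R^t .
\end{equation}
Thus each query combines starting vectors with earlier responses. The scalar polynomials of degree less than $t$, placed in the first coordinate, form the \emph{Krylov design}.

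The starting vectors and the responses span $\cE=\R^t+x\V$, which has dimension $2t$. Suppose that $\mu$ has infinite support, and let $f_1,\dots,f_t$ be an orthonormal basis of the orthogonal complement $\cE_0$ of the constants in $\cE$. Define
\begin{equation}\label{eq:info}
\I(\V)=\sum_{j=1}^t\|Tf_j\|^2,\qquad
\I_t(\mu)=\sup_{\V\text{ of cost }t}\I(\V),\qquad
\I(\mu)=\sup_{t\ge1}\frac{\I_t(\mu)}t .
\end{equation}
If $\mu$ has finite support, set $\I(\mu)=\infty$.

\begin{lemma}\label{lem:basic}
Let $\mu$ have infinite support.
\begin{enumerate}
\item[(a)] $T\cE\subset\V\subset\cE$, and
$\sum_j\ip{f_j}{Tf_j}=\sum_j\ip{f_j}{T^2f_j}=\sum_{j,k}\ip{f_j}{Tf_k}\ip{f_k}{Tf_j}=0$.
\item[(b)] $\int T(f^Th)\,d\mu=\ip{Tf}h+\ip f{Th}$.
\item[(c)] $\I_t(\mu)$ is finite and depends continuously on $\mu_1,\dots,\mu_{2t}$.
\item[(d)] Pushing $\mu$ forward by $x\mapsto ax+x_0$, $a\neq0$, divides $\I_t(\mu)$ by $a^2$.
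\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $S\cE=\V$ and $v=v(0)+xSv$, so the inclusions follow from Eq.~\eqref{eq:T}. Since $T$ lowers degrees and kills constants, it induces a nilpotent map on $\cE/\R^t$. The three sums are traces of this map or of its square.

(b) Write $f[x,y]$ for the divided difference and integrate $(f^Th)[x,y]=f(x)^Th[x,y]+f[x,y]^Th(y)$.

(c) The designs form a closed subset of a Grassmannian. The quantity $\I(\V)$ is jointly continuous in $\V$ and the moments wherever $(\mu_{j+k})_{j,k=0}^t$ is positive definite.

(d) The divided difference at a point $x_0$ equals $S(I-x_0S)^{-1}$ and has the same invariant subspaces as $S$. Also $\cE=\R^t+(x-x_0)\V$, by (a) and a dimension count. This gives invariance under translation. Scaling by $a$ divides $T$ by $a$.
\end{proof}

Next we record the form of deferred decisions that we need. Let $W=OW_0O^T$, with $W_0$ a fixed symmetric matrix, $O$ Haar orthogonal and $n>2m$. Let a deterministic algorithm query $W$ at $v_1,\dots,v_m$. Apply Gram--Schmidt to $v_1,Wv_1,\dots,v_m,Wv_m$ to obtain an orthonormal \emph{frame}
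\[
g_1,u_1,\dots,g_m,u_m .
\]
If the residual of $v_j$ vanishes, choose $g_j$ by a fixed rule from its predecessors. If the residual of $Wv_j$ vanishes, choose $O^Tu_j$ by a fixed rule from the images of the predecessors under $O^T$. The \emph{history} at any stage consists of the pairs $(q,O^Tq)$ for the frame vectors $q$ constructed so far.

\begin{lemma}\label{lem:defer}
At each stage, conditionally on the history, $O$ is uniform among the orthogonal matrices consistent with it. In particular, given the preceding history, $u_j$ is a uniform unit vector orthogonal to its predecessors, and $O^Tg_j$ is a uniform unit vector orthogonal to the images of the predecessors of $g_j$. The final history determines all queries and responses.
\end{lemma}

\begin{proof}
Suppose that the claim holds after $u_{j-1}$, and that the history determines the first $j-1$ responses. Then it determines $v_j$ and $g_j$, so revealing $O^Tg_j$ conditions $O$ on the preimage of one determined vector. The history now determines $O^Tv_j$, hence $O^TWv_j=W_0O^Tv_j$, and hence $O^Tu_j$. Revealing $u_j$ conditions $O$ on the image of one determined vector, and it determines $Wv_j$. Each conditioning turns the uniform law on a coset of a stabilizer into the uniform law on a coset of a smaller stabilizer.
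\end{proof}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:lower}
Let $\mu$ have infinite support and let $m\ge1$. For every sequence of $m$-query algorithms there is a $\mu$-sequence with
\[
\liminf_{n\to\infty}\frac1n\E\|\hat d-\diag(A_n)\|^2\ \ge\ \frac1{\I_m(\mu)}\ \ge\ \frac1{m\,\I(\mu)} .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a random input.} Fix bounded diagonal matrices $\Lambda_n^\circ$ whose eigenvalue distributions tend to $\mu$, and fix $\tau,b>0$. Take the following independent objects:
\begin{itemize}
\item a GOE matrix $Z_0$, with density proportional to $\exp(-\frac n4\tr Z_0^2)$;
\item a Haar orthogonal matrix $O$;
\item numbers $d_1,\dots,d_n$ with density $p(x)=b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$, for which $\E(p'/p)(d_i)^2=\pi^2/b^2$.
\end{itemize}
Put $W_0=\Lambda_n^\circ+\tau Z_0$, $W=OW_0O^T$, $Z=OZ_0O^T$ and $A=\Diag(d)+W$. Then $Z$ is a GOE matrix independent of $O$, and $W=O\Lambda_n^\circ O^T+\tau Z$.

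We use standard facts from \cite{AGZ}. All moments of $\|Z\|$ are bounded, and $\mathbb P\{\|Z\|>3\}\to0$. For each polynomial $\varphi$, $n^{-1}\tr\varphi(W)\to\int\varphi\,d\mu^\tau$ in $L^2$, where $\mu^\tau$ is the free convolution of $\mu$ with a semicircle law of variance $\tau^2$. This measure has infinite support, and its moments tend to those of $\mu$ as $\tau\to0$. In Steps 1--3, inner products and $T$ refer to $\mu^\tau$.

Gaussian integration by parts gives
\[
\E\tr(ZW^k)=\frac\tau n\sum_{j=0}^{k-1}\E\left[\tr W^j\tr W^{k-1-j}+\tr W^{k-1}\right].
\]
The Gaussian Poincar\'e inequality shows that $\tr(ZW^k)$ has bounded variance. Therefore
\begin{equation}\label{eq:ibp}
\frac1{n\tau}\tr(Z\varphi(W))\to\int T\varphi\,d\mu^\tau\quad\text{in probability.}
\end{equation}

\emph{Step 2: the algorithm follows a design.} Condition on $d$, $Z_0$ and the seed. The algorithm is then a deterministic algorithm that queries $W$, and Lemma \ref{lem:defer} applies. Each $O^Tg_j$ is conditionally uniform on the sphere of a subspace of codimension less than $2m$. Hence, if $X=OX_0O^T$ and $X_0$ depends only on $Z_0$,
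\[
g_i^TXg_j=\mathbf 1_{i=j}\,n^{-1}\tr X+O_P(\|X\|n^{-1/2}).
\]
For $f\in\R^m[x]$ with components $f^{(a)}$, write $f[W]=\sum_af^{(a)}(W)g_a$. Take $X=W^{k+l}$ and $X=W^kZW^l$, and use Eq.~\eqref{eq:ibp} and Lemma \ref{lem:basic}(b). Uniformly over $f,h$ of degree at most $m$ and bounded norm,
\begin{equation}\label{eq:gram}
f[W]^Th[W]=\ip fh+o_P(1),\qquad
\tau^{-1}f[W]^TZh[W]=\ip{Tf}h+\ip f{Th}+o_P(1).
\end{equation}

We attach a polynomial to each frame vector and each query, as follows.
\begin{itemize}
\item $\hat g_j$ is the constant $e_j\in\R^m$.
\item $\hat v_j$ is the same linear combination of $\hat g_1,\hat u_1,\dots,\hat g_j$ as $v_j$ is of $g_1,u_1,\dots,g_j$.
\item $\hat u_j$ is the normalized residual of $x\hat v_j$ against $\hat g_1,\hat u_1,\dots,\hat g_j$.
\end{itemize}
These polynomials take values in $\spn(e_1,\dots,e_j)$, so they are orthogonal to $\hat g_{j+1}$. Put $\V_j=\spn(\hat v_1,\dots,\hat v_j)$. By induction, the polynomial frame is orthonormal, the $\hat v_j$ are orthonormal, $S\V_j\subset\V_{j-1}$, and
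\[
\R^m+\spn(\hat u_1,\dots,\hat u_j)=\R^m+x\V_j .
\]
The normalization in this induction is never degenerate. Indeed, $S$ maps the residual of $x\hat v_j$ into $\hat v_j+\V_{j-1}$, whose elements have norm at least one. Since $S$ is bounded on polynomials of degree at most $m$, the norm of the residual is at least a positive constant depending only on $m$ and $\mu^\tau$.

By this bound and the first part of Eq.~\eqref{eq:gram}, the two Gram--Schmidt processes agree asymptotically. That is, by induction on $j$,
\[
\|v_j-\hat v_j[W]\|+\|u_j-\hat u_j[W]\|=o_P(1).
\]

The space $\V_m$ is a design of cost $m$, and the $\hat u_j$ form an orthonormal basis of its space $\cE_0$. By Eq.~\eqref{eq:T}, $T\hat u_j\in\V_j$. Let $z_j$ be the linear combination of $v_1,\dots,v_j$ that has the same coefficients as $T\hat u_j$. Then $z_j$ is determined before $u_j$ is revealed, and
\begin{equation}\label{eq:z}
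\sum_{j=1}^m\|z_j\|^2=\I(\V_m)\le\I_m(\mu^\tau).
\end{equation}
Let $\Pi$ be the projector onto the span of the frame. The second part of Eq.~\eqref{eq:gram} gives
\begin{equation}\label{eq:compress}
\tau^{-1}\Pi Z\Pi=\sum_{j=1}^m(z_ju_j^T+u_jz_j^T)+\Delta,\qquad \Delta=\Pi\Delta\Pi,
\end{equation}
with $\|\Delta\|=o_P(1)$. Since $\|\Delta\|\le\|Z\|/\tau+2\I_m(\mu^\tau)^{1/2}$, we also have $\E\|\Delta\|^2\to0$.

\emph{Step 3: a truncated van Trees inequality.} Let $P$ be the projector onto the span of the queries. Fix $L>m$ and put $\chi_i=\mathbf 1\{nP_{ii}\le L\}$, so that $n^{-1}\sum_i\chi_i\ge1-m/L$. Let $\tilde d_i$ be the point of $[-b,b]$ nearest to $\hat d_i-\mu_1$, and put $\psi_i=\chi_i(\tilde d_i-d_i)$.

With $O$ and the seed fixed, the shift $(d,Z)\mapsto(d+se_i,\ Z-s\tau^{-1}e_ie_i^T)$ leaves $A$ unchanged. It therefore leaves $\chi_i$ and $\tilde d_i$ unchanged. Integration by parts along this shift yields
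\begin{equation}\label{eq:vt}
\E\chi_i=\E\left[\psi_i\left(\frac{p'}p(d_i)+\frac n{2\tau}Z_{ii}\right)\right].
\end{equation}

Two parts of $Z$ do not contribute to this expectation. First, given $d$, $O$ and the seed, the algorithm queries the GOE matrix $Z$. After each query, the compression of $Z$ to the complement of the queries is conditionally a centered GOE matrix. Thus $(I-P)Z(I-P)$ has mean zero given these data and the responses. Second, given the final history of Step 2, the law of $O$ is invariant under $O\mapsto(2\Pi-I)O$. This map changes the sign of $(I-\Pi)ZP$, which therefore has conditional mean zero. In both cases the conditioning determines $\psi_i$.

Consequently $Z$ may be replaced in Eq.~\eqref{eq:vt} by $XP+PX-PXP$, where $X=\Pi Z\Pi$. Since $Pz_j=z_j$, Eq.~\eqref{eq:compress} gives
\[
\E\chi_i=\E\left[\psi_i\left(\frac{p'}p(d_i)+M_i+r_i\right)\right],\qquad
M_i=n\sum_jz_j(i)u_j(i),\qquad
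|r_i|\le\tfrac32n\|\Delta\|(P_{ii}\Pi_{ii})^{1/2}.
\]
Because $\tr\Pi=2m$, we have $n^{-1}\sum_i\E\chi_ir_i^2\le\frac92Lm\,\E\|\Delta\|^2\to0$. By Lemma \ref{lem:defer}, $u_j(i)$ has conditional mean zero and conditional second moment at most $1/(n-2m)$. The terms of $M_i$ are thus martingale differences, and Eq.~\eqref{eq:z} gives
\[
\frac1n\sum_i\E M_i^2\le\frac n{n-2m}\,\I_m(\mu^\tau).
\]
Average over $i$, apply the Cauchy--Schwarz inequality, and let first $n$ and then $L$ tend to infinity. This gives
\[
\liminf_{n\to\infty}\frac1n\E\|\tilde d-d\|^2\ge\left(\pi/b+\I_m(\mu^\tau)^{1/2}\right)^{-2}.
\]

\emph{Step 4: a deterministic sequence.} By Lemma \ref{lem:basic}(c), the last bound tends to $1/\I_m(\mu)$ as $\tau\to0$ and $b\to\infty$. Choose $\tau_n\to0$ and $b_n\to\infty$ so slowly that the lower limit is at least $1/\I_m(\mu)$ and $b_n^2\,\mathbb P\{\|Z_0\|>3\}\to0$. The loss $n^{-1}\|\tilde d-d\|^2$ is at most $4b_n^2$. Hence for each $n$ there is a value of $(d,Z_0)$, with $\|Z_0\|\le3$, whose conditional expected loss is at least $1/\I_m(\mu)-o(1)$.

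Let $D_n=\Diag(d)$, and let $\Lambda_n$ hold the eigenvalues of the corresponding $W_0$. By Weyl's inequality this defines a $\mu$-sequence. Finally,
\[
|\tilde d_i-d_i|\le|\hat d_i-A_{ii}|+|W_{ii}-\mu_1|,\qquad \E(W_{ii}-\mu_1)^2\to0,
\]
which proves the theorem.
\end{proof}

\section{Adaptive diagonal estimator}\label{sec:alg}

We now attain the lower bound without knowledge of $\mu$. A \emph{scheme} $\theta$ of cost $t$ consists of matrices $C,N\in\R^{t\times t}$ and $\Gamma\in\R^{2t\times2t}$. Applied to a symmetric matrix $B$, it draws independent standard Gaussian vectors $g_1,\dots,g_t$ and computes
\[
v_j=\sum_aC_{aj}g_a+\sum_{i<j}N_{ij}Bv_i,\qquad
Y=[g_1,\dots,g_t,Bv_1,\dots,Bv_t],\qquad
F_\theta=\diag(Y\Gamma Y^T).
\]
This takes $t$ products. Let $\Theta_r$ be the compact set of schemes whose cost and matrix entries are at most $r$ in absolute value. It contains the plain scheme $\theta_0$, for which $F_{\theta_0}=g_1\odot Bg_1$.

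Algorithm \ref{alg:main} subtracts a pilot estimate, evaluates all schemes on two trial blocks, and spends the remaining products on the best scheme. It uses at most $m$ products. The minimization in line 5 has a number of variables that does not depend on $n$.

\begin{algorithm}[ht]
\caption{Diagonal estimation with adaptive selection of the scheme}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input} symmetric $A$ and a budget $m\ge32$
\STATE $m_0=\lceil m^{3/4}\rceil$, $r=\lfloor m^{1/4}\rfloor$, $m_1=m-m_0-2r^2$, and $\ell_\theta=\lfloor m_1/t\rfloor$ for a scheme of cost $t$
\STATE $d^0=\mathrm{EST}^{m_0}(A)$, $B=A-\Diag(d^0)$
\STATE Draw Gaussian $\Omega',\Omega''\in\R^{n\times r}$ and compute $B^k\Omega'$, $B^k\Omega''$ for $k\le r$. These determine independent copies $F'_\theta,F''_\theta$ of $F_\theta$ for all $\theta\in\Theta_r$
\STATE Choose $\hat\theta\in\Theta_r$ to minimize
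$\widehat R(\theta)=(F'_\theta-F'_{\theta_0})^T(F''_\theta-F''_{\theta_0})+\|F'_\theta-F''_\theta\|^2/(2\ell_\theta)$
\RETURN $\hat d=d^0+{}$the average of $\ell_{\hat\theta}$ fresh copies of $F_{\hat\theta}$
\end{algorithmic}
\end{algorithm}

\subsection{Determination of the scheme}

Write $\E_B$ for expectation given $B$. If the algorithm uses the scheme $\theta$, its conditional mean squared error is
\[
R(\theta)=\|\E_BF_\theta-\diag(B)\|^2+\ell_\theta^{-1}\,\E_B\|F_\theta-\E_BF_\theta\|^2 .
\]
The next lemma makes no assumption on the eigenvectors.

\begin{lemma}\label{lem:oracle}
Fix $m$ and $L$. Uniformly over symmetric $A$ with $\|A_{\rm off}\|\le L$, Algorithm \ref{alg:main} satisfies
\[
\E\|\hat d-\diag(A)\|^2\le\inf_{\theta\in\Theta_r}\E R(\theta)+O(\sqrt n\log^{2r}n).
\]
Moreover, $\E R(\theta_0)=(1+2/m_0)\|A_{\rm off}\|_F^2/m_1$.
\end{lemma}

\begin{proof}
Since $\E_BF_{\theta_0}=\diag(B)$ and the two blocks are independent, $\E_B\widehat R(\theta)=R(\theta)$. Each $\widehat R(\theta)$ is a linear combination of sums
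\[
\Phi=\sum_{i=1}^ny_1(i)y_2(i)y_3(i)y_4(i),
\]
where every $y_l$ is a column of $B^k\Omega'$ or $B^k\Omega''$ with $0\le k\le r$. The number of such sums and the size of the coefficients are bounded in terms of $r$ alone. The Gaussian Poincar\'e inequality gives
\[
\mathrm{Var}_B\Phi\le\E_B\|\nabla\Phi\|^2\le Cn(1+\|B\|)^{8r}.
\]
Hence $\E_B\sup_\theta|\widehat R(\theta)-R(\theta)|\le C_r\sqrt n(1+\|B\|)^{4r}$.

Each $B_{ii}$ is a Rademacher sum of variance at most $L^2$, and $\|B\|\le L+\max_i|B_{ii}|$. Thus $\E(1+\|B\|)^{4r}=O(\log^{2r}n)$. The first claim follows from $R(\hat\theta)\le R(\theta)+2\sup|\widehat R-R|$. The second follows from $m_1R(\theta_0)=\|A_{\rm off}\|_F^2+2\|\diag(B)\|^2$ and Eq.~\eqref{eq:bks}.
\end{proof}

Since $m_1/m\to1$, the algorithm is asymptotically no worse than Eq.~\eqref{eq:bks} on any sequence of matrices with bounded $\|A_{\rm off}\|$.

\subsection{Determination of the error}\label{sec:error}

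Consider a $\mu$-sequence. By moving $\mu_1I$ from $W$ to $D$ and using Lemma \ref{lem:basic}(d), we may assume that $\mu_1=0$. The pilot estimate is exact on $D$, so
\[
B=W+\Diag(\xi),\qquad \xi=-\mathrm{EST}^{m_0}(W).
\]
For a sequence of random vectors, put $|y|_*=\limsup_n(n^{-1}\E\|y\|^2)^{1/2}$.

\begin{lemma}\label{lem:linear}
For each scalar polynomial $\varphi$ there is a constant $C$, depending only on $\varphi$ and $\mu$, such that
\[
|\xi|_*\le\frac C{\sqrt{m_0}},\qquad
\left|\diag\varphi(B)-\Big(\int\varphi\,d\mu\Big)\mathbf 1-\Big(\int T\varphi\,d\mu\Big)\xi\right|_*\le\frac C{m_0}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\varphi=x^K$. Let $L=\sup_n\|\Lambda_n\|$. The entries $(W^k)_{ii}$ are bounded and tend to $\mu_k$ in probability, since they are quadratic forms in a uniform unit vector. Given $W$, the number $\xi_i+W_{ii}$ is a Rademacher sum of variance at most $(W^2)_{ii}/m_0$. Therefore
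\begin{equation}\label{eq:xi}
\limsup_n\E\xi_i^{2k}\le C_k(\mu_2/m_0)^k,\qquad \E[\|\xi\|_\infty^2\mid W]=O(\log n).
\end{equation}
Also $n^{-1}\mathbf 1^T\xi\to0$ in $L^2$, because its conditional mean is $-n^{-1}\tr W$ and its conditional variance is at most $2L^2/n$.

Expand $B^K$ into words in $W$ and $\Diag(\xi)$. The word $W^K$ contributes $\mu_K\mathbf 1$. If a word $X$ has $k\ge2$ factors $\Diag(\xi)$, H\"older's inequality for Schatten norms gives
\[
n^{-1}\|X\|_F^2\le\big(n^{-1}\tr W^{2K}\big)^{1-k/K}\Big(n^{-1}\sum_i\xi_i^{2K}\Big)^{k/K}.
\]
By Eq.~\eqref{eq:xi} and Jensen's inequality, $|\diag X|_*\le C/m_0$.

The remaining words have diagonals $(W^a\odot W^b)\xi$ with $a+b=K-1$. By permutation symmetry,
\[
\E(W^a\odot W^b)=\alpha_nI+\beta_n\mathbf 1\mathbf 1^T/n,
\]
where $\beta_n$ is bounded and $\alpha_n\to\mu_a\mu_b$. Put $H=W^a\odot W^b-\E(W^a\odot W^b)$. For sign vectors $x,y$, the function
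\[
x^T(W^a\odot W^b)y=\tr\big(\Diag(x)W^a\Diag(y)W^b\big)
\]
is $4L^{a+b}\sqrt n$-Lipschitz in $U$ for the Frobenius norm. We may take $U$ to be Haar on $SO(n)$. There a $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ \cite[Sec.~4.4]{AGZ}. A union bound over the $4^n$ pairs gives $\E\max_{x,y}|x^THy|=O(\sqrt n)$.

The rows of $H$ have $\ell_1$ norm at most $2L^{a+b}$. Hence
\[
\|H\xi\|^2\le\|H\xi\|_1\|H\xi\|_\infty\le2L^{a+b}\|\xi\|_\infty^2\max_{x,y}|x^THy|,
\]
which has expectation $O(\sqrt n\log n)$. Thus $|(W^a\odot W^b)\xi-\mu_a\mu_b\xi|_*=0$. The lemma follows because $\sum_{a+b=K-1}\mu_a\mu_b=\int Tx^K\,d\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
For every compactly supported probability measure $\mu$,
\[
\lim_{m\to\infty}m\,\mathcal R_m(\mu)=\frac1{\I(\mu)} .
\]
Algorithm \ref{alg:main}, which does not depend on $\mu$, attains this limit.
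\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}, and it is trivial for finite support.

For the upper bound, suppose first that $\mu$ has infinite support. Fix a design $\V$ of cost $t$ and an orthonormal basis $f_1,\dots,f_t$ of $\cE_0$. Put $h_j=Tf_j/\I(\V)$ and, with $f[B]=\sum_af^{(a)}(B)g_a$,
\begin{equation}\label{eq:scheme}
F=\sum_{j}f_j[B]\odot h_j[B].
\end{equation}
All $f_j$ and $h_j$ lie in $\cE$. By Eq.~\eqref{eq:basis}, $F$ is therefore computed by a scheme $\theta$ of cost $t$, and $\theta\in\Theta_r$ for large $m$.

We have $\E_BF=\diag\varphi(B)$ with $\varphi=\sum_jf_j^Th_j$. By Lemma \ref{lem:basic}(a) and (b),
\[
\int\varphi\,d\mu=0,\qquad
\int T\varphi\,d\mu=\frac1{\I(\V)}\sum_j\left(\|Tf_j\|^2+\ip{f_j}{T^2f_j}\right)=1 .
\]
Since $|\diag(B)-\xi|_*=0$, Lemma \ref{lem:linear} gives $|\E_BF-\diag(B)|_*\le C/m_0$.

By Wick's formula,
\[
\mathrm{Var}_BF(i)=\sum_{j,k}\left[(f_j^Tf_k)(B)_{ii}\,(h_j^Th_k)(B)_{ii}+(f_j^Th_k)(B)_{ii}\,(h_j^Tf_k)(B)_{ii}\right].
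\]
Lemma \ref{lem:linear} and the Cauchy--Schwarz inequality show that $\limsup_nn^{-1}\sum_i\E\,\mathrm{Var}_BF(i)\le\kappa+Cm_0^{-1/2}$, where, by Lemma \ref{lem:basic}(a),
\[
\kappa=\sum_{j,k}\left[\ip{f_j}{f_k}\ip{h_j}{h_k}+\ip{f_j}{h_k}\ip{h_j}{f_k}\right]=\frac1{\I(\V)} .
\]
Apply Lemma \ref{lem:oracle} conditionally on $W$. For every $\mu$-sequence,
\[
\limsup_{n\to\infty}\frac1n\E\|\hat d-\diag(A_n)\|^2\le\frac C{m_0^2}+\frac{\kappa+Cm_0^{-1/2}}{\lfloor m_1/t\rfloor},
\]
with $C$ depending only on $\theta$ and $\mu$. After multiplication by $m$, the right side tends to $t\kappa=t/\I(\V)$. The infimum over designs is $1/\I(\mu)$.

Suppose now that $\mu=\sum_aw_a\delta_{x_a}$ has finite support. Put $q(x)=\prod_a(x-x_a)$, and use in Eq.~\eqref{eq:scheme} the single pair
\[
f=1,\qquad h=qq'\Big/\sum_aw_a^2q'(x_a)^2 .
\]
Then $h$ vanishes on the support and $\int Th\,d\mu=\sum_aw_a^2h'(x_a)=1$. The same argument applies with $\kappa=0$.
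\end{proof}

\section{Results for specific eigenvalue distributions}\label{sec:examples}

In this section $\mu$ has infinite support. We first derive a formula and general bounds for $\I(\mu)$, and then compute it for several classical laws.

\subsection{General bounds}

Let $G(z)=\int(z-x)^{-1}d\mu(x)$, and let $\rho$ be the density of the absolutely continuous part of $\mu$. It is classical \cite{Simon} that
\begin{equation}\label{eq:nu}
\frac1{G(z)}=z-\mu_1-\int\frac{d\nu(x)}{z-x}
\end{equation}
for a positive measure $\nu$ of mass $\sigma^2$ on the convex hull of the support of $\mu$. Taking imaginary parts shows that the absolutely continuous part of $\nu$ has density $\nu'=\rho/|G|^2$. On the real line, $G$ denotes the boundary value $G(x+\mathrm i0)$.

\begin{lemma}\label{lem:formula}
If $\phi_1,\dots,\phi_t$ is a basis of a design $\V$ that is orthonormal in $L^2(\nu)$, then $\I(\V)=\sum_j\int\phi_j^T\phi_j\,d\mu$. Consequently, with $V_N(x)=(I-xN)^{-1}$,
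\begin{equation}\label{eq:formula}
\I(\mu)=\sup_{t\ge1}\ \sup_N\ \frac1t\tr\left[\Big(\int V_N^TV_N\,d\nu\Big)^{-1}\int V_N^TV_N\,d\mu\right],
\end{equation}
where $N$ ranges over the strictly upper triangular $t\times t$ matrices.
\end{lemma}

\begin{proof}
For $f_z(x)=(z-x)^{-1}$ we have $Tf_z=G(z)f_z$. By Eq.~\eqref{eq:nu},
\[
\int Tf_z\,Tf_w\,d\nu=\frac{G(w)-G(z)}{z-w}-G(z)G(w)=\mathrm{Cov}_\mu(f_z,f_w).
\]
Expanding at infinity gives the same identity for polynomials. So $T$ maps $\cE_0\subset L^2(\mu)$ isometrically into $\V\subset L^2(\nu)$, and it is onto by a dimension count. This proves the first claim.

By Eq.~\eqref{eq:basis}, each design is the column span of some $C(I-xN)^{-1}$. By continuity we may assume that $C$ is invertible, and then the span is that of $(I-xCNC^{-1})^{-1}$. A rotation of $\R^t$, which does not change $\I(\V)$, makes the nilpotent matrix $CNC^{-1}$ strictly upper triangular. Conversely, the columns of each $V_N$ span a design.
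\end{proof}

\begin{theorem}\label{thm:bounds}
We have $\I(\mu)\ge1/\sigma^2$, and the following hold.
\begin{enumerate}
\item[(a)] Let $\mu$ be supported on $[a,b]$ with $\rho>0$ almost everywhere there, and let $d\eta=dx/(\pi\sqrt{(b-x)(x-a)})$. Then $\I(\mu)\ge\int|G|^2d\eta\ge2\pi^2\int\rho^2d\eta$.
\item[(b)] If $\mu$ is absolutely continuous, then $\I(\mu)\le2\pi^2\|\rho\|_\infty^2$.
\item[(c)] If $\mu$ has an atom, then $\I(\mu)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is the case $t=1$ of Eq.~\eqref{eq:formula}.

(a) For the Krylov design, Lemma \ref{lem:formula} gives $\I(\V)=\int K_t\,d\mu$, where $K_t$ is the sum of the squares of the first $t$ orthonormal polynomials of $\nu$. The M\'at\'e--Nevai bound \cite{MNT,Simon} states that, for any measure $\nu$ of infinite support on $[a,b]$,
\[
\liminf_{t\to\infty}K_t(x)/t\ge\eta'(x)/\nu'(x)\quad\text{for almost every }x\in[a,b].
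\]
Fatou's lemma gives $\I(\mu)\ge\int(\rho/\nu')\,d\eta=\int|G|^2d\eta$.

For the second inequality, assume that this integral is finite and that $[a,b]=[-2,2]$. On the unit disk,
\[
\widetilde G(w):=G(w+1/w)=\frac w{1-w^2}\int\frac{1-w^2}{1-xw+w^2}\,d\mu(x).
\]
The last integral has positive real part, so $\widetilde G$ lies in the Hardy space $H^p$ for $p<1/2$. Its boundary values are square integrable, so $\widetilde G\in H^2$ by Smirnov's theorem \cite{Duren}. Since $\widetilde G(0)=0$, its real and imaginary parts have equal $L^2$ norms on the circle. As $\mathrm{Im}\,G=-\pi\rho$, we obtain $\int|G|^2d\eta=2\pi^2\int\rho^2d\eta$.

(b) Let $M=\|\rho\|_\infty<\infty$. The Hilbert transform $\mathcal Hf(y)=\mathrm{p.v.}\int f(x)(y-x)^{-1}dx$ is skew-adjoint on $L^2(\R)$ and multiplies norms by $\pi$. For a scalar polynomial $f$, put $u=\mathcal H\rho$ and $w=\mathcal H(f\rho)$. Then $Tf=uf-w$, and skew-adjointness gives $\ip f{T^2f}=\ip{uf+w}{uf-w}$. Hence
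\[
\|Tf\|^2-\ip f{T^2f}=2\int(w^2-ufw)\,d\mu .
\]
The functions $w-\mathrm i\pi f\rho$ and $u-\mathrm i\pi\rho$ belong to $H^3$ of the upper half-plane. So $(w-\mathrm i\pi f\rho)^2(u-\mathrm i\pi\rho)$ belongs to $H^1$ and has integral zero. The imaginary part of this identity is $\int(w^2-\pi^2f^2\rho^2+2ufw)\,d\mu=0$. Therefore
\[
\|Tf\|^2-\ip f{T^2f}=3\int w^2\rho\,dx-\pi^2\int f^2\rho^2d\mu
\le\pi^2\int f^2(3M\rho-\rho^2)\,d\mu\le2\pi^2M^2\|f\|^2 .
\]
Sum over the components of $f_1,\dots,f_t$. By Lemma \ref{lem:basic}(a), $\I(\V)\le2\pi^2M^2t$ for every design.

(c) We may assume that the atom is at $0$ and that the support lies in $[-1,1]$. Let $f$ be the Chebyshev polynomial of the first kind of odd degree $t$. It belongs to the space $\cE$ of the Krylov design, $\|f\|\le1$, $|f'(0)|=t$, and $|f(x)/x|\le\min\{t,1/|x|\}$. By dominated convergence, $|Tf(0)|/t\to\mu(\{0\})$. Hence $\I_t(\mu)\ge\|Tf\|^2\ge(\mu(\{0\})^3-o(1))t^2$.
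\end{proof}

\subsection{Comparison with the classical estimator}

The last column of Table \ref{tab} is the limiting ratio of the optimal error to the error of Eq.~\eqref{eq:bks}. The Marchenko--Pastur law is the eigenvalue distribution of sample covariance matrices, and the Kesten--McKay law is that of random regular graphs. The flat spectrum of \cite{HLZ} is uniform on $[1,3]$.

\begin{table}[ht]
\centering
\caption{Exact information rates}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
$\mu$ & $\sigma^2$ & $\I(\mu)$ & $1/(\sigma^2\I(\mu))$\\
\midrule
semicircle & $\sigma^2$ & $1/\sigma^2$ & $1$\\
uniform on an interval of length $l$ & $l^2/12$ & $2\pi^2/l^2$ & $6/\pi^2$\\
Marchenko--Pastur, ratio $0<y<1$ & $y$ & $1/(y(1-y))$ & $1-y$\\
Kesten--McKay, degree $d\ge3$ & $d$ & $(d-1)/(d(d-2))$ & $(d-2)/(d-1)$\\
arcsine, or Marchenko--Pastur with $y=1$ & $\sigma^2$ & $\infty$ & $0$\\
\bottomrule
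\end{tabular}
\end{table}

\begin{theorem}
The values of $\I(\mu)$ are as listed in Table \ref{tab}.
\end{theorem}

\begin{proof}
For the uniform law, the bounds in Theorem \ref{thm:bounds}(a) and (b) coincide. In the last row, $\int\rho^2d\eta=\infty$.

For the semicircle, Marchenko--Pastur and Kesten--McKay laws, $G$ satisfies, respectively,
\[
\sigma^2G^2-zG+1=0,\qquad yzG^2-(z+y-1)G+1=0,\qquad (d^2-z^2)G^2-(d-2)zG+d-1=0 .
\]
On the support $[a,b]$ the two roots are conjugate, so $h=|G|^2$ equals
\[
\frac1{\sigma^2},\qquad\frac1{yx},\qquad\frac{d-1}{2d}\Big(\frac1{d-x}+\frac1{d+x}\Big).
\]
In each case $\rho/h$ is a multiple of $\sqrt{(b-x)(x-a)}$ and has mass $\sigma^2$. Thus $\nu$ is a multiple of a semicircle law and $d\mu=h\,d\nu$. By Lemma \ref{lem:formula}, $\I(\V)=\tr(P_\V h)$, where $P_\V$ is the projector onto $\V$ in $L^2(\nu)$. We claim that
\begin{equation}\label{eq:resolvent}
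\tr\big(P_\V|z-x|^{-1}\big)\le t\int|z-x|^{-1}d\eta\qquad\text{for real }z\notin[a,b].
\end{equation}

We may assume that $[a,b]=[-2,2]$ and $z=w+1/w$ with $0<w<1$. In the orthonormal basis of Chebyshev polynomials of the second kind, multiplication by $(z-x)^{-1}$ has entries
\[
\frac{w^{|j-k|}-w^{j+k+2}}{\sqrt{z^2-4}},\qquad j,k\ge0 .
\]
The operator $J$ that lowers the index of this basis by one is the operator $T$ of the semicircle law. By Eq.~\eqref{eq:T}, $J$ preserves $\V$ and is nilpotent on it, so $\tr(P_\V J^k)=0$ for $k\ge1$. The Toeplitz matrix $(w^{|j-k|})$ therefore contributes exactly $t$. The matrix $(w^{j+k+2})$ is positive semidefinite. Since $\int(z-x)^{-1}d\eta=(z^2-4)^{-1/2}$, Eq.~\eqref{eq:resolvent} follows.

Hence $\I(\mu)\le\int h\,d\eta$, and Theorem \ref{thm:bounds}(a) gives equality. The listed values follow from $\int|z-x|^{-1}d\eta=((z-a)(z-b))^{-1/2}$, with $a,b=(1\mp\sqrt y)^2$ and $a,b=\mp2\sqrt{d-1}$, respectively.
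\end{proof}

For all these laws, long Krylov designs are asymptotically optimal. Eq.~\eqref{eq:scheme} then becomes
\[
F=\sum_{j=1}^tp_j(B)g\odot q_j(B)g\Big/\sum_{j=1}^t\|q_j\|^2,
\]
where $p_j$ are the orthonormal polynomials of the centered law and $q_j=Tp_j$ are its polynomials of the second kind.

\section{Diagonal estimation with worst-case eigenvectors}\label{sec:worst}

We now fix $n$ and consider all symmetric matrices with a given spectrum $\lambda_1\ge\dots\ge\lambda_n$. For $\varepsilon>0$, put
\[
k_\varepsilon(\lambda)=\min_{c\in\R}\sum_{i=1}^n\min\left\{1,\frac{(\lambda_i-c)^2}{\varepsilon^2}\right\}.
\]
This is the best balance between a projection rank and a number of samples, after the best shift.

\begin{theorem}\label{thm:wlower}
Suppose that a $q$-query algorithm, $q\ge1$, satisfies $\|\hat d-\diag(A)\|\le\varepsilon$ with probability at least $2/3$ for every symmetric $A$ with spectrum $\lambda$. Then $q\ge c_0k_\varepsilon(\lambda)$, where $c_0>0$ is universal.
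\end{theorem}

\begin{proof}
Repeat the algorithm a constant number of times, and return an output that is within $2\varepsilon$ of more than half of the outputs. This uses $m=O(q)$ queries and has error at most $3\varepsilon$ with probability at least $1-1/2000$.

Pair $\lambda_j$ with $\lambda_{n+1-j}$ for $j\le n/2$. The gaps $\gamma_j=\lambda_j-\lambda_{n+1-j}$ are nonincreasing. Divide the pairs into consecutive groups of $4m$, and let $\ell$ index the complete groups. Taking $c$ to be a median of $\lambda$ gives
\begin{equation}\label{eq:gaps}
k_\varepsilon(\lambda)\le2\sum_j\min\{1,\gamma_j^2/\varepsilon^2\}\le8m\Big(1+\varepsilon^{-2}\sum_\ell\gamma_{4m\ell}^2\Big).
\end{equation}

Let $A$ be block diagonal. Block $\ell$ has order $8m$, the eigenvalues of group $\ell$, and independent Haar eigenvectors. The remaining eigenvalues are placed on the diagonal. Run the algorithm and form the frame of Lemma \ref{lem:defer} in each block; that lemma does not need orthonormal queries. Obtain $A'$ by conjugating each block with an independent Haar orthogonal map of the $6m$-dimensional complement of its frame.

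By Lemma \ref{lem:defer}, applied to one block at a time, $A'$ has the same law as $A$ given the seed. It also produces the same responses. Hence $X=\diag(A')-\diag(A)$ satisfies
\begin{equation}\label{eq:close}
\mathbb P\{\|X\|\le6\varepsilon\}\ge0.999 .
\end{equation}

Condition on $A$ and the frames. Let $C_\ell$ be the compression of block $\ell$ to the complement of its frame. By interlacing, $C_\ell$ has at least $2m$ eigenvalues that are at least $\lambda_{4m\ell}$, and at least $2m$ that are at most $\lambda_{n+1-4m\ell}$. For a uniform unit vector $y\in\R^{6m}$ it follows that
\[
\mathrm{Var}(y^TC_\ell y)=\frac{2\min_c\|C_\ell-cI\|_F^2}{6m(6m+2)}\ge\frac{\gamma_{4m\ell}^2}{24m}.
\]
For $i$ in block $\ell$, let $s_i$ be the squared norm of the projection of $e_i$ onto this complement. Then $X_i$ has the law of $s_iy^TC_\ell y$ plus an affine function of $y$, and these two parts are uncorrelated. Within the block, $\sum_is_i=6m$, so $\sum_is_i^2\ge9m/2$. Thus
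\[
\E\|X\|^2\ge\frac3{16}\sum_\ell\gamma_{4m\ell}^2 .
\]

A spherical harmonic of degree $k$ has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm; this is Gaussian hypercontractivity in polar coordinates. Hence $\E X_i^4\le(1+3+9)^2(\E X_i^2)^2$, and Minkowski's inequality gives $\E\|X\|^4\le169(\E\|X\|^2)^2$. By the Paley--Zygmund inequality, $\|X\|^2\ge\frac3{32}\sum_\ell\gamma_{4m\ell}^2$ with probability at least $1/676$. Comparison with Eq.~\eqref{eq:close} gives $\sum_\ell\gamma_{4m\ell}^2\le384\varepsilon^2$, and Eq.~\eqref{eq:gaps} completes the proof.
\end{proof}

Algorithm \ref{alg:proj} matches this bound. It is an adaptive projection method in the spirit of \cite{PCK,HLZ}, modified so that it is invariant under shifts of $A$.

\begin{algorithm}[ht]
\caption{Shift-invariant adaptive projection}\label{alg:proj}
\begin{algorithmic}[1]
\STATE \textbf{Input} symmetric $A$ and a tolerance $\varepsilon>0$
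\FOR{$s=4,8,16,\dots$}
\STATE Draw independent Gaussian matrices $\Omega,\Psi,\Psi'\in\R^{n\times s}$
\STATE Let $P$ project onto $\mathrm{range}[\Omega,A\Omega]^\perp$, and compute $A(I-P)$. If $P=0$, return $\diag(A)$
\STATE $c=\tr(\Psi^TPAP\Psi)/\|P\Psi\|_F^2$, $B=P(A-cI)P$
\STATE If $\|B\Psi'\|_F\le\varepsilon s/100$, return $\diag(A-B)+\mathrm{EST}^s(B)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:wupper}
For every symmetric $A$ with spectrum $\lambda$, Algorithm \ref{alg:proj} has error at most $\varepsilon$ with probability at least $0.98$. Its expected number of products is $O(1+k_\varepsilon(\lambda))$.
\end{theorem}

\begin{proof}
A round takes at most $5s$ products. By symmetry, $A(I-P)$ and $c$ determine $A-B$.

A Chernoff bound gives $\mathbb P\{\|B\Psi'\|_F^2<s\|B\|_F^2/100\}\le(\mathrm e/100)^{s/2}$, and the sum over all rounds is less than $0.01$. Outside these events, the stopping rule ensures $\|B\|_F^2\le\varepsilon^2s/100$. By Eq.~\eqref{eq:bks} and Markov's inequality, the error then exceeds $\varepsilon$ with probability at most $0.01$.

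For the cost, let $c_*$ attain $k=k_\varepsilon(\lambda)$, and consider a round with $2k\le s<n$. The best approximation of $A-c_*I$ of rank $s/2$ has Frobenius error at most $\varepsilon\sqrt k$. By \cite[Thm.~10.5]{HMT}, the Gaussian range finder with target rank $k'\ge2$ and oversampling $p\ge2$ has expected Frobenius error at most $(1+k'/(p-1))^{1/2}$ times the optimal rank-$k'$ error. The range of $[\Omega,A\Omega]$ contains that of $(A-c_*I)\Omega$. Taking $k'=p=s/2$, we find that $B_*=P(A-c_*I)P$ satisfies $\E\|B_*\|_F\le\varepsilon\sqrt{3k}$.

Next, $|c-c_*|^2\le\|B_*\Psi\|_F^2/\|P\Psi\|_F^2$, and the right side has conditional mean $\|B_*\|_F^2/\mathrm{rank}\,P$. Since $B=B_*-(c-c_*)P$, we get $\E[\|B\|_F^2\mid\Omega]\le4\|B_*\|_F^2$. Hence $\E\|B\Psi'\|_F\le2\varepsilon\sqrt{3sk}$.

By Markov's inequality, a round fails to stop with probability at most $1/4$ once $s$ exceeds a constant multiple of $k$. A round with $s\ge n$ stops almost surely. The rounds are independent and their costs double, so the expected total cost is $O(1+k)$.
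\end{proof}

Repeating the algorithm $O(\log(1/\delta))$ times reduces the failure probability to $\delta$. For fixed $\varepsilon\le1/2$ and large $n$, the test spectra \emph{flat}, \emph{poly}, \emph{exp} and \emph{step} of \cite{HLZ} have $k_\varepsilon$ of order $n$, $\varepsilon^{-1/2}$, $\log(1/\varepsilon)$ and $50$, respectively.

\section{Conclusions}\label{sec:concl}

We have determined the cost of diagonal estimation as a function of the eigenvalues in two settings. With worst-case eigenvectors, shifted adaptive projection followed by sampling is optimal up to a constant for every spectrum. With generic eigenvectors, the optimal error is $(1/\I(\mu)+o(1))/m$. It is attained by entrywise products of Krylov vectors whose parameters are selected from the data, and it can be much smaller than the error of plain sampling even when the eigenvalues do not decay.

The exact result has limitations. The limit $n\to\infty$ is taken before $m\to\infty$, and we have counted only matrix-vector products and have not tested the estimator numerically. Theorem \ref{thm:lower} lets the algorithm know $\mu$, but its hard instances perturb the individual eigenvalues by $o(1)$. When $\I(\mu)=\infty$, we prove that the error is $o(1/m)$ but do not determine its rate. Finding that rate, in particular at a hard spectral edge, is a natural next problem.

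\end{document}
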